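# Every Input at Once: Depth-Free Forward Stability of UNet with Scaled Long Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward stability theorem of ScaleLong relates the hidden features of a random UNet to the coefficients of its long skip connections. It concerns one input that is independent of the weights. A diffusion sampler, however, feeds the network inputs that the network itself has produced. We prove a forward stability theorem for all inputs simultaneously, with input dimension equal to the width. When the width is at least roughly quadratic in the depth, the worst-case gain of every hidden feature is within an absolute constant of its root-mean-square gain. Moreover, after $k$ encoder layers one scalar determines the normalized hidden feature of every unit input up to error $O(1/k)$ and a finite-width term. Around a fixed input, relative accuracy $\rho$ survives every perturbation of relative size $c\rho^{3/2}$, whatever the depth. Both the rate $1/k$ and the exponent $3/2$ are optimal. The upper bounds are uniform in the skip coefficients.

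## 1 Introduction

Diffusion models [2] commonly use a UNet, whose long skip connections (LSCs) join encoder blocks to decoder blocks. Huang, Zhou, Yan and Lin [1] studied how the coefficients $\kappa_j$ of these connections affect stability. Their main result, Theorem 3.1 of [1], places the squared norm of a hidden feature, up to constants, between
$$(1\pm\rho)^2\Big[c_1\|x\|^2\sum\nolimits_j\kappa_j^2+c_2\Big]$$
with high probability, for a given input $x$.

**Motivation.** During sampling, the input at one step depends on the output at the previous step, and hence on the weights. Adversarial noise also depends on the weights. A bound for one independent input covers neither case.

A union bound does not solve this problem. In the model of [1] the input dimension equals the width $m$, so a net of the sphere has $e^{\Theta(m)}$ points. At depth $L$, a fixed input already deviates by a constant factor with probability $e^{-\Theta(m/L)}$. For linear blocks the uniform statement is in fact false: a product of $L$ normalized Gaussian matrices preserves a typical norm, but its operator norm is of order $\sqrt L$ [19].

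**Contribution.** We show that ReLU blocks behave differently.

Our first result, Theorem 3.1, extends the upper bound of [1] to every input at once, with a constant independent of depth, width and skip coefficients. No lower bound in terms of $\|x\|$ can hold for all inputs. We prove a two-sided replacement in terms of the encoder norm. It describes the feature vector itself, with an error inversely proportional to the number of encoder layers already passed.

Our second result, Theorem 3.2, extends the two-sided bound of [1] from one input to a ball whose radius does not shrink with depth. It gives a robustness estimate without the exponential factor in Theorem 3.4 of [1].

Our third result, Theorem 3.3, shows that the rates in both theorems are optimal.

## 2 Preliminaries and other related works

**Diffusion model.** The network receives $x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,\epsilon_t$ and is trained to predict $\epsilon_t$. We need no assumption on the law of this input, and write $x\in\mathbb R^m$ for it.

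**UNet.** We use the architecture of [1]:
$$\mathbf{UNet}=f_0,\qquad f_i(x)=b_{i+1}\big(\kappa_{i+1}a_{i+1}(x)+f_{i+1}(a_{i+1}(x))\big),\quad 0\le i<N.$$
Each of $a_i$, $b_i$ and $f_N$ is a block $x\mapsto W_l\phi(W_{l-1}\cdots\phi(W_1x))$ with its own $m\times m$ matrices. Here $\phi$ is the ReLU and $l\ge2$.

At initialization the entries are independent $\mathcal N(0,2/m)$, except that the last matrix of each block has variance $\gamma/m$, where $\gamma\in[1,2]$. The initialization stated in [1] is $\gamma=2$. The choice $\gamma=1$ makes each block preserve squared norm on average.

Let $y_0=x$, $y_i=a_i(y_{i-1})$ and $h_i=f_i(y_i)$. Define
$$V_i=\gamma^{2N+1-i}+\sum_{j>i}\kappa_j^2\gamma^{2j-i},\qquad \bar h_i=\frac{h_i}{\sqrt{V_i}},\qquad \lambda_i(x)=\gamma^{-i/2}\|y_i(x)\|.$$
Conditioning layer by layer gives $\mathbb E\|h_i(x)\|^2=V_i\|x\|^2$. For $\gamma=1$ we have $V_i=1+\sum_{j>i}\kappa_j^2$, which is the scale in [1] with the middle block included. Throughout, $c$ and $C$ are positive absolute constants.

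**Other related works.** Norm preservation for a fixed input is well understood in feedforward networks [3, 4]. Allen-Zhu, Li and Song [3] allow weight perturbations of size $\tilde O(L^{-9/2})$, and Yang and Ren [5] treat input perturbations of that order.

The estimates over all inputs in [6, 7, 9] need the width to exceed the input dimension by a power of the depth. The Lipschitz bound of [8] applies at proportional width but is exponential in depth. The $1/k$ decay of angles is known for the infinite-width kernel [10, 11], and Matzberger and Prochno [9] study it at finite width. Chen et al. [12] bound Jacobians of networks with LSCs under idealized assumptions on the blocks. We know of no earlier depth-free bound over all inputs when input dimension equals width, even without skip connections.

Our proof uses Gordon's comparison [13] inside an exponential moment, an idea due to Stojnic [14]. Gordon's comparison was applied to one ReLU layer in [17]. We measure sets by the Wills functional in its Gaussian form [15, 16]. The lower bound uses the Gaussian conditioning technique of [18].

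## 3 Stability Analysis for Worst-Case Inputs

Fix $\rho\in(0,1]$, put $L=\max\{(2N+1)l,\,1/\rho\}$, and assume
$$m\ge C(L/\rho)^2\log(L/\rho).\tag{1}$$
Let $\mathcal B$ be the set of weights in which every matrix is within spectral distance $c(\rho/L)^{5/4}$ of its initial value. Our upper bounds hold throughout $\mathcal B$, so they apply to any training run while it stays there. All proofs are in the Appendix.

### 3.1 Forward Propagation for All Inputs

**Theorem 3.1.** *Assume (1). With probability at least $1-e^{-cm\rho^2/L}$, for every $\kappa\in\mathbb R^N$ and $0\le i\le N$ there is a unit vector $e_i$ with the following property. For all $x\in\mathbb R^m$ and all weights in $\mathcal B$,*
$$\lambda_i(x)\le C\|x\|,\qquad \big\|\bar h_i(x)-\lambda_i(x)e_i\big\|\le C\Big(\rho+\frac1{1+il}\Big)\|x\|.\tag{2}$$
*In particular,*
$$\|h_i(x)\|^2\le C\,V_i\|x\|^2\qquad\text{for all }x\in\mathbb R^m.\tag{3}$$

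The vector $e_i$ does not depend on $x$. Up to the error in (2), the inner network $f_i$ therefore sees only the length of the feature it receives.

The scalar $\lambda_i(x)$ cannot be replaced by $\|x\|$. If $W_1$ is the first matrix of $a_1$, the input $x=-W_1^{-1}\mathbf 1$ makes every $h_i$ vanish.

### 3.2 Robustness to Worst-Case Noise

**Theorem 3.2.** *Assume (1) and fix a unit vector $x_*$. With probability at least $1-e^{-cm\rho^2/L}$, the following holds for all $\kappa$, all $i$, all weights in $\mathcal B$ and all $x$ with $\|x-x_*\|\le c\rho^{3/2}$:*
$$(1-\rho)^2V_i\le\|h_i(x)\|^2\le(1+\rho)^2V_i,\qquad \|h_i(x)-h_i^{\rm init}(x_*)\|\le\rho\sqrt{V_i}.$$
*Here $h_i^{\rm init}$ is computed with the initial weights.*

Thus, at sufficient width, any noise of small size $\epsilon$ moves the normalized output by $O(\epsilon^{2/3})$. The bound in Theorem 3.4 of [1] is $\epsilon(\sum_i\kappa_iM_0^i+c_0)$ with $M_0>1$.

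Our probability contains a factor $1/L$ that is absent in [1]. Some dependence on depth is necessary. The last layer of each encoder block multiplies the normalized length by an independent copy of $\chi_m/\sqrt m$, so $\mathbb E\|\bar h_i(x_*)\|\le e^{-ci/m}$. Deep normalized features therefore collapse when $\log N\ll m\ll N$.

### 3.3 Optimality of the Rates

For $i<j\le N$, let $\pi_{i,j}$ be the fraction of $V_i$ contributed by the middle block and the LSCs of index at least $j$.

**Theorem 3.3.** *Fix $N,l,\gamma,\kappa$ and $1\le j\le N$, and let $x_*$ be a deterministic unit vector. With probability tending to one as $m\to\infty$, there is an input $x$ with $\|x\|\ge1$ and $\|x-x_*\|\le(jl)^{-3/2}$ such that, at initialization,*
$$\|\bar h_i(x)\|-\lambda_i(x)\ge\frac{c\,\pi_{i,j}}{jl}\qquad\text{for all }0\le i\le j/2.$$

For the standard UNet ($\kappa\equiv1$), $\pi_{i,j}\ge1/2$ whenever $j\le N/2$. Taking $j=2i$ shows that the rate $1/(il)$ in (2) is optimal. Taking $i=0$ shows that noise of size $\epsilon=(jl)^{-3/2}$ can raise the normalized output norm by $c\epsilon^{2/3}$. Hence the exponent in Theorem 3.2 is optimal.

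## 4 Consequences for Scaling Long Skip Connections

Take $\rho$ to be a small constant. Theorems 3.1 and 3.2 then determine the worst-case gain up to absolute constants:
$$cV_0\le\sup_{x\ne0}\frac{\|\mathbf{UNet}(x)\|^2}{\|x\|^2}\le CV_0.$$

**Constant scaling.** Let $\gamma=1$. The gain is $\Theta(N)$ both for $\kappa_j=1$ and for $\kappa_j=1/\sqrt2$. For the rule $\kappa_j=\kappa^{j-1}$ of [1] with $0<\kappa<1$, it is $\Theta(1/(1-\kappa^2))$. That rule therefore bounds the gain on every input, independently of depth.

If $\gamma=2$ and $|\kappa_j|\le1$, the gain is $\Theta(4^N)$ whatever the coefficients. In this model, scaling the LSCs must be combined with normalizing the blocks.

**Learnable scaling.** Theorem 3.1 holds for all $\kappa$ on one event. So (3) also covers scalar coefficients predicted from the input by a calibration network, with $V_i$ evaluated at the predicted values.

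## 5 Discussion

**Limitations.** Condition (1) is roughly quadratic in depth, while the obstruction in Section 3.2 is only linear. We do not prove that training stays in $\mathcal B$. We do not treat gradients, channel-wise coefficients, normalization layers or attention.

**Conclusion.** The scale that governs a typical input of a random ReLU UNet also governs its worst input. Deep features of all inputs approach one ray at the optimal rate $1/k$, and the depth-free response to input noise has optimal exponent $2/3$.

---

# Appendix: Proofs of the Theorems

Section A.1 collects Gaussian inequalities, and Section A.2 rewrites the UNet. Section A.3 proves the main exponential moment estimate. Section A.4 uses it to show that sets close to a ray stay close to a ray and become thinner. Sections A.5 and A.6 prove the theorems.

## A.1 Preliminaries

A scalar, vector or matrix is *standard* if its entries are independent $\mathcal N(0,1/m)$. Let $B$ be the unit ball and $\sigma=\sqrt2\phi$. We use Gaussian concentration, the exponential moment bound for sub-exponential variables, and $\mathbb P(\|G\|>3)\le 2e^{-m/2}$ for a standard matrix $G$ [20].

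For a standard vector $\xi$, put
$$\mathsf w(X)=\mathbb E\sup_{u\in X}\langle\xi,u\rangle,\qquad \Lambda(\xi,u)=\exp\big(m\langle\xi,u\rangle-m\|u\|^2/2\big).$$
For an orthogonal projection $P$,
$$\mathbb E\Lambda(\xi,u)=1,\qquad \mathbb E[\Lambda(\xi,u)\mid P\xi]=\Lambda(\xi,Pu).\tag{4}$$

**Proposition A.1 (Vitale [15]).** *For compact $X$ and $\beta>0$, $\ \mathbb E\sup_{u\in X}\Lambda(\xi,\beta u)\le e^{m\beta\mathsf w(X)}$.*

**Proposition A.2 (Gordon [13]).** *Let the matrix $G$, the vectors $g,\xi$ and the scalar $\zeta$ be independent and standard. Let $\mathcal T$ be compact, and let $w:\mathcal T\to\mathbb R^m$ and $\psi:\mathcal T\times S^{m-1}\to\mathbb R$ be continuous. Then*
$$\min_{\mathcal T}\max_{\|v\|=1}\big[\langle v,Gw\rangle+\zeta\|w\|+\psi\big]$$
*stochastically dominates*
$$\min_{\mathcal T}\max_{\|v\|=1}\big[\|w\|\langle g,v\rangle+\langle\xi,w\rangle+\psi\big].$$

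**Lemma A.3.** *Let $u,z:\mathcal T\to\mathbb R^m$ and $f:\mathcal T\to\mathbb R$ be continuous, let $P$ be an orthogonal projection, and let $\beta>0$. Then*
$$\mathbb E\sup_{\mathcal T}e^{m(f-\beta\|z-GPu\|)}\le\mathbb E\sup_{\mathcal T}e^{m(f-\beta\|z-\|Pu\|g\|)}\Lambda(\xi,\beta u).$$

*Proof.* Insert the mean-one factor $\exp(-m\beta\zeta\|Pu\|-m\beta^2\|Pu\|^2/2)$ inside the left supremum. This can only increase its expectation. The logarithm of the new supremum is $-m$ times the first min–max in Proposition A.2, with $w=\beta Pu$ and $\psi=-\beta\langle v,z\rangle-f+\beta^2\|Pu\|^2/2$. Apply that proposition, the symmetry of $\xi$, and (4). ∎

**Lemma A.4.** *(a) Let $X,Y$ be centered and jointly Gaussian, with $\mathbb E(X-Y)^2=d^2$. Then $\mathbb E(\sigma X-\sigma Y)^2\le d^2$. If both have standard deviation $r\le16$, the bound improves to $(d-c_0d^2)^2$, for an absolute $c_0\in(0,1/64]$.*

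*(b) For real $z,\bar z$ and $v\ge0$,*
$$(\sigma z-v)^2\le(\sigma\bar z-v)^2+2\sqrt2(\sigma\bar z-v)1_{\bar z>0}(z-\bar z)+2(z-\bar z)^2.$$

*Proof.* The first claim follows from symmetry and $(X_+-Y_+)^2+(X_--Y_-)^2\le(X-Y)^2$.

For equal variances and correlation $\cos\vartheta$, the arc-cosine formula [10] gives the value $d^2-\frac2\pi r^2(\sin\vartheta-\vartheta\cos\vartheta)$. Since $\sin\vartheta-\vartheta\cos\vartheta\ge c\vartheta^3$ on $[0,\pi]$ and $d\le r\vartheta$, this is at most $d^2-cd^3$.

For (b), the function $2z_+^2$ has a $4$-Lipschitz derivative and $-vz_+$ is concave. ∎

The next lemma shows that, for our purposes, a ReLU coordinate costs no more than a linear one. Let $\varphi$ be the $\mathcal N(0,1)$ density.

**Lemma A.5.** *For $b,v>0$, put $s=b^2v$ and*
$$I(g)=\int\sup_{z\in\mathbb R}\varphi(y-b\sigma(z))\,e^{-(z-g)^2/(2v)}\,dy.$$
*Then $I(g')\le I(g)$ whenever $g'\le g$ and $g\ge0$. For a centered Gaussian $Z$ and $\tau\ge0$,*
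$$\mathbb E\,I(Z+\tau Z_+)^2\le1+s(1+\tau).$$

*Proof.* For $g\ge0$ the supremum may be restricted to $z\ge0$. Translating $y$ gives
$$I(g)=\int\sup_{e\ge-g}\varphi(y-\sqrt2be)\,e^{-e^2/(2v)}dy,$$
which increases with $g$. For $g'<0$ we have $|z-g'|\ge z_+$, so $I(g')\le I(0)$. Choosing $z=g$ shows that $I\ge1$ everywhere.

Fix $g\ge0$ and $y$. Let $H(z)=\varphi(y-\sqrt2bz)e^{-(z-g)^2/(2v)}$ and $H_\pm=\sup_{\pm z\ge0}H(z)$. The integrand of $I(g)$ at $y$ is $H_+$. The integrand of $I(-g)$ at $-y$ is $\max(H_-,\varphi(y))$. Since $H$ is unimodal, $\min(H_+,H_-)=H(0)\le\varphi(y)$. The two integrands therefore sum to at most $\varphi(y)+\sup H$. Integrating,
$$I(g)+I(-g)\le1+\sqrt{1+2s}.$$
Together with $I\ge1$, this gives $1\le I^2\le1+2s$ and $I(g)^2+I(-g)^2\le2+2s$. Hence $\mathbb EI(Z)^2\le1+s$.

On the positive half-line, the density of $Z+\tau Z_+$ is at least $1/(1+\tau)$ times that of $Z$. On the negative half-line the densities agree. The total variation distance is thus at most $\tau/2$, which adds at most $s\tau$. ∎

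## A.2 Networks, paths and profiles

We may multiply $\rho$ by a small constant and divide $L$ by the same constant. This changes only the constants in the theorems. So we assume that $\rho$ is small and $L\ge1/\rho$, and put
$$\omega=(\rho/L)^{5/4}.$$
"With high probability" will mean with failure probability at most $(C/\omega)^{CL}e^{-cm\rho^2/L}$. This notion is stable under $(C/\omega)^{CL}$ union bounds, and (1) absorbs the prefactor at the end.

**Networks.** A *network* of depth $D\le L$ has independent standard matrices $G_1,\dots,G_D$ and steps
$$\Phi_k(z)=\sigma(z_k)\quad\text{(ReLU)}\qquad\text{or}\qquad\Phi_k(z)=\alpha_kz_k+\mu_kz_{D-k}\quad\text{(linear)}.$$
No two consecutive steps are linear. At ReLU steps we set $\alpha_k=1$ and $\mu_k=0$. We require an index $K\in(D/2,D]$ such that:

- $\alpha_k=1$ for $k\ne K$;
- $\mu_k\ne0$ only if $K\le k<D$ and step $D-k$ is linear;
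- $\alpha_K\ge0$ and $\alpha_K^2+\sum_k\mu_k^2=1$.

A *chain* is a network with $\mu\equiv0$. Write
$$\bar k=\max(1,D-k),\qquad Q_k=\sum_{j<k}\mu_j^2,\qquad \nu_1=1,\qquad \nu_{k+1}=\alpha_k^2\nu_k+\mu_k^2.$$
Note that $\nu_k\le1$.

To study $h_i$, we may delete the LSCs of index at most $i$, since $h_i$ does not depend on them. By homogeneity the UNet then becomes a network with $D=(2N+1)l$, $K=(N+1)l$ and
$$\alpha_K=\sqrt{\gamma^{2N+1-i}/V_i},\qquad \mu_{D-jl}=\kappa_j\sqrt{\gamma^{2j-i}/V_i}\quad(j>i).$$
Under the recursion $u_1=x$, $z_k=G_ku_k$, $u_{k+1}=\Phi_k(z)$, we have $\|u_{il+1}\|=\lambda_i(x)$ and $u_{D-il+1}=\bar h_i(x)$. At both indices $\nu=1$. Removing the first $s$ and the last $s$ layers, for any $s\le il$, again leaves a network.

**Paths.** Fix a compact $X\subset B$ and a unit vector $\theta_1$. A *path* of length $n\le D$ is a tuple $(x,z_1,\dots,z_n)$ such that
$$u_1=x\in X,\qquad u_{k+1}=\Phi_k(z),\qquad\|z_k-G_ku_k\|\le\omega.$$
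It is *bounded* if $\|z_k\|\le7$ for all $k$.

**Profiles.** A *profile* is a sequence $(p_k,q_k)_{k\le n+1}$ in $\omega\mathbb Z\times\{\omega,2\omega,\dots\}$ with $r_k:=(p_k^2+q_k^2)^{1/2}\le16$. It defines a reference trajectory
$$g_k^0=G_k\theta_k,\qquad z_k^0=r_kg_k^0,\qquad v_k=\Phi_k(z^0),\qquad\theta_{k+1}=v_k/\|v_k\|.$$
If $v_k=0$, we take a fixed unit vector for $\theta_{k+1}$. In a chain, the directions $\theta_k$ do not depend on the profile.

Let $P_k$ be the projection onto $\theta_k^\perp$. A path *matches* the profile if
$$|\langle u_k,\theta_k\rangle-p_k|\le\omega,\qquad\big|\|P_ku_k\|-q_k\big|\le\omega\qquad(k\le n+1).$$
Since $\theta_k$ depends only on earlier entries of the profile, successive rounding shows that every bounded path matches some profile. There are at most $(C/\omega)^{CL}$ profiles.

Put $d_k=((p_k-r_k)^2+q_k^2)^{1/2}$. For a matching path this is within $C\omega$ of $\big\|u_k-\|u_k\|\theta_k\big\|$. Put
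$$\bar d_k=d_k-c_0d_k^2\quad\text{(ReLU)},\qquad\bar d_k=(\alpha_k^2d_k^2+\mu_k^2d_{\bar k}^2)^{1/2}\quad\text{(linear)}.$$

**Schedules.** A *schedule* consists of numbers $t_k\in(0,c]$ and $\beta_k\in(0,2\omega^{-1/5}]$, for $k\le D+1$. We require $t_{\bar k}=t_k$ for $k\ge K$, and
$$\tilde\beta_k^2:=\alpha_k^2\beta_{k+1}^2+\mu_{D-k}^2\beta_{D-k+1}^2\le(1+t_k)\beta_k^2\qquad(k\le D).\tag{5}$$
Its *cost* is
$$\Gamma=\rho+\beta_1\mathsf w(X)+\sum_{k\le D}\big(t_k^2+|t_{k+1}-t_k|\big).$$
Note that $\omega\sum_{k\le D}\beta_k\le2\rho$.

An interval $J=[n_0,n]$ is *admissible* if $\beta_k^2t_k\ge1$ on $J$, and either $n_0=1$ or the network is a chain. The empty set is also admissible.

For a scalar or vector $v$, write $[v]_k=(\|v\|^2+t_k^2)^{1/2}$. The error of a path at step $k$ is
$$E_k=\big|[u_{k+1}]_k-[v_k]_k\big|+\big([u_{k+1}-v_k]_k-[\bar d_k]_k\big)_+.$$

## A.3 The main estimate

**Lemma A.6.** *Fix a profile, a schedule, an admissible $J$ and $0<\eta\le c$. Let $\xi$ be an independent standard vector. With the supremum taken over bounded matching paths,*
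$$\mathbb E\sup\ e^{m\eta\sum_JE_k}\Lambda(\xi,\beta_{n+1}u_{n+1})\le(C/\omega)^L\exp\Big(Cm\Big[\Gamma+\eta^2\sum_Jd_k^2\Big]\Big).$$
*An empty supremum is zero, and $C$ does not depend on $\eta$.*

*Proof.* At the price of a factor $4^L$, replace $\eta\sum_JE_k$ by
$$F(z)=\eta\sum_{k\in J}\Big(\pm\big([\Phi_k(z)]_k-[v_k]_k\big)+\iota_k\big([\Phi_k(z)-v_k]_k-[\bar d_k]_k\big)\Big),$$
with fixed signs and fixed $\iota_k\in\{0,1\}$.

*Step 1: remove the matrices.* Since $\theta_k$ depends only on earlier matrices, we can write $G_k=g_k^0\theta_k^\top+G_k'P_k$, with all $g_k^0$ and $G_k'$ independent and standard.

Replace the constraints $\|z_k-G_ku_k\|\le\omega$ by the factor $\exp(-m\sum_k\beta_k\|z_k-G_ku_k\|)$. This costs at most $e^{2m\rho}$. Given the $g_k^0$, the remaining constraints define a fixed compact set. Apply Lemma A.3 to $G_1',\dots,G_n'$ in turn, producing independent standard vectors $g_k$ and $\xi_k$.

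Put $\bar z_k=p_kg_k^0+q_kg_k$ and $\xi_{n+1}=\xi$. By the matching conditions, $\langle u_k,\theta_k\rangle g_k^0+\|P_ku_k\|g_k$ is within $\omega(\|g_k^0\|+\|g_k\|)$ of $\bar z_k$. Now drop all constraints on $z$, and apply Proposition A.1 to $\xi_1$. This gives the upper bound
$$e^{Cm\Gamma}\,\mathbb E\Big[e^{mR}\sup_z e^{mF(z)}\prod_{k\le n}e^{-m\beta_k\|z_k-\bar z_k\|}\Lambda(\xi_{k+1},\beta_{k+1}\Phi_k(z))\Big],\tag{6}$$
where $R=\omega\sum_k\beta_k(\|g_k^0\|+\|g_k\|)$.

*Step 2: make the penalties quadratic.* Let $s_k$ be the least positive multiple of $\omega$ with $s_k\ge\beta_k\|z_k-\bar z_k\|$. Then
$$-\beta_k\|z_k-\bar z_k\|\le-\frac{\beta_k^2}{2s_k}\|z_k-\bar z_k\|^2-\frac{s_k}2+\frac\omega2.$$
We fix $(s_k)$ and sum over its values at the end. Let $\psi(s)=\min(s,s^2)$. We claim that
$$F(z)\le F(\bar z)+\sum_k\langle\chi_k,z_k-\bar z_k\rangle+C\eta\sum_k\psi(s_k),\tag{7}$$
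for vectors $\chi_k$ that depend only on $(g^0,g)$ and satisfy the following.

- $\|\chi_k\|\le C\eta$, and $\chi_k=0$ for $k\notin J$.
- At a ReLU step, $\chi_k$ vanishes where $\bar z_k\le0$, and $\chi_k\le4\eta(\bar z_k)_+/t_k$ coordinatewise.

To see this at a ReLU step, let $f(z_k)=[\sigma z_k-v]_k$ with $v=0$ or $v=v_k$. In both cases $v\ge0$. Lemma A.4(b) and concavity of the square root give an upper expansion of $f$ at $\bar z_k$ with linear coefficient
$$\sqrt2(\sigma\bar z_k-v)1_{\bar z_k>0}/f(\bar z_k)$$
and remainder at most $\|z_k-\bar z_k\|^2/t_k$. Since $f$ is Lipschitz, the remainder is also at most $C\|z_k-\bar z_k\|$. The function $-[\sigma z_k]_k$ is concave, so it lies below its tangent.

At linear steps the same expansion applies to $\Phi_k(z)-\Phi_k(\bar z)$. If such a step $k\in J$ has $\mu_k\ne0$, then $\bar k\in J$ and $t_{\bar k}=t_k$. Finally, $\|z_k-\bar z_k\|\le s_k\sqrt{t_k}$ on $J$. This proves (7).

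Completing the square moves the center of the penalty to $\tilde z_k=\bar z_k+s_k\chi_k/\beta_k^2$, and adds at most $Ct_ks_k$ to the exponent divided by $m$. At a ReLU step, $\tilde z_k=\bar z_k$ where $\bar z_k\le0$, and $\tilde z_k\le(1+4\eta s_k)\bar z_k$ elsewhere.

*Step 3: integrate the $\xi_k$.* Let $z$ range freely again. The supremum now factorizes over coordinates. Multiply all coordinates by $\sqrt m$.

For one coordinate of all the linear layers together, let $M$ be the matrix of the map $(z_k)\mapsto(\beta_{k+1}\Phi_k(z))$, and let $\Sigma=\operatorname{diag}(s_k/\beta_k^2)$. With $\varphi$ the multivariate normal density, the expectation is
$$\int\sup_z\varphi(y-Mz)\,e^{-\frac12(z-\tilde z)^\top\Sigma^{-1}(z-\tilde z)}dy=\det\big(I+\Sigma^{1/2}M^\top M\Sigma^{1/2}\big)^{1/2}.$$
Column $k$ of $M$ has squared norm at most $\tilde\beta_k^2$. By Hadamard's inequality and (5), the right side is at most $\prod_k(1+(1+t_k)s_k)^{1/2}$, the product being over linear steps.

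One coordinate of a ReLU layer contributes $I(\tilde z)$ from Lemma A.5, with $b=\beta_{k+1}$ and $v=s_k/\beta_k^2$. This is at most $I(\bar z+4\eta s_k\bar z_+)$. The coordinates of the $\bar z_k$ are independent centered Gaussians. Hence the product of all linear and ReLU factors has $L^2$ norm at most
$$\prod_k\big(1+(1+t_k)s_k(1+4\eta s_k)\big)^{m/2}\le\exp\Big(m\sum_k\Big[\tfrac12\log(1+s_k)+t_ks_k+C\eta\psi(s_k)\Big]\Big).\tag{8}$$

*Step 4: the remaining factor.* We claim that
$$\big\|e^{m(F(\bar z)+R)}\big\|_{L^2}\le\exp\Big(Cm\Big[\rho+\eta^2\sum_Jd_k^2\Big]\Big).\tag{9}$$
The terms of $F(\bar z)$ with $k<K$ are independent across $k$, and so are those with $k\ge K$. Split each group into its two types of summand, and treat $R$ as a fifth factor. By Hölder's inequality it suffices to bound the exponential moment of each summand at parameter $10m$. Gaussian concentration gives $e^{Cm\rho}$ for $R$.

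For the first type at a ReLU step, $\bar z_k$ and $z_k^0$ have equal variances, so their sum and difference are independent. Given the sum, $[\sigma\bar z_k]_k-[\sigma z_k^0]_k$ is an odd, $C$-Lipschitz function of the difference. The coordinates of the difference have variance $d_k^2/m\le4\bar d_k^2/m$. The moment is therefore at most $e^{Cm\eta^2\bar d_k^2}$. At a linear step, apply the same argument to $\Phi_k(\bar z)$ and $v_k$.

For the second type, put $U=\Phi_k(\bar z)-v_k$. By Lemma A.4(a) at ReLU steps, and directly at linear steps, $\mathbb E\|U\|^2\le\bar d_k^2$. So
$$[U]_k-[\bar d_k]_k\le\frac{\|U\|^2-\mathbb E\|U\|^2}{2[\bar d_k]_k}.$$
Here $m\|U\|^2$ is a sum of $m$ independent variables of sub-exponential norm at most $C\bar d_k^2$. Since $\eta\bar d_k$ is small, the moment is again at most $e^{Cm\eta^2\bar d_k^2}$. As $\sum_J\bar d_k^2\le2\sum_Jd_k^2$, we obtain (9).

*Step 5: sum over $(s_k)$.* Combine (6)–(9) by Cauchy–Schwarz, and use $s-\log(1+s)\ge\psi(s)/4$. For small $\eta$ and $t_k$, the terms involving $s_k$ in the exponent, divided by $m$, total at most
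$$-\psi(s_k)/8+C\eta\psi(s_k)+Ct_ks_k\le Ct_k^2-\psi(s_k)/20.$$
Finally, $\sum_{j\ge1}e^{-m\psi(j\omega)/20}\le C/\omega$. ∎

**Lemma A.7.** *Fix a schedule. With high probability, the following hold for every $n\le D$.*

*(a) $\mathbb E_\xi\sup\Lambda(\xi,\beta_{n+1}u_{n+1})\le e^{Cm\Gamma}$, where the supremum is over all bounded paths of length $n$.*

*(b) For every profile, bounded matching path and admissible $J=[n_0,n]$,*
$$\max_{n_0\le k\le n+1}(d_k-t_k)_++\sum_Jd_k^2+\sum_JE_k\le C(d_{n_0}+\Gamma).$$

*Proof.* Apply Markov's inequality to Lemma A.6, and take a union bound over $n$, $J$ and the profiles. With $J=\emptyset$ this gives (a), since (1) bounds the number of profiles by $e^{Cm\rho}$. By (4), it also gives
$$\sum_JE_k\le C\eta\sum_Jd_k^2+C\Gamma/\eta,\tag{10}$$
for an absolute constant $\eta$ fixed below. The rest of the proof is deterministic.

*One step.* For vectors $u$ and $v=\|v\|\theta$, put $d=\big\|u-\|u\|\theta\big\|$. Dropping the subscript on brackets, we claim that
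$$[d]\le[u-v]+8\big|[u]-[v]\big|.$$
Indeed, $\|u\|\|u-v\|^2\ge d^2\|v\|$, which settles the case $\|v\|\ge\|u\|$. Otherwise, using $d\le2\|u\|$,
$$[d]-[u-v]\le\frac{d^2}{[d]}\cdot\frac{\|u\|-\|v\|}{\|u\|}\le\frac{4\|u\|(\|u\|-\|v\|)}{[u]}\le8([u]-[v]).$$

Let $A_k=[d_k]_k$ and $f_k=C(E_k+\omega+t_k^2+|t_{k+1}-t_k|)$. The claim gives
$$A_{k+1}\le[\bar d_k]_k+f_k,\qquad\text{and at ReLU steps}\qquad A_{k+1}\le A_k-cA_k^2+f_k.\tag{11}$$
For the second inequality we used $[\bar d_k]_k\le A_k-cd_k^3/A_k$ and $d_k^3/A_k\ge cA_k^2-Ct_k^2$.

*Passing the skip connections.* Define
$$Z_k=\big(Q_kA_{\bar k}^2+(1-Q_k)t_k^2\big)^{1/2},\qquad Y_k=(A_k-Z_k)_+.$$
When $Q_k=0$ this means $Y_k=A_k-t_k$. At a linear step, the triangle inequality in $\mathbb R^2$ gives
$$[\bar d_k]_k\le Y_k+(Z_k^2+\mu_k^2d_{\bar k}^2)^{1/2}=Y_k+\big(Q_{k+1}A_{\bar k}^2+(1-Q_{k+1})t_k^2\big)^{1/2}.$$
Since the $Y_k$ are bounded, (11) yields
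$$Y_{k+1}\le Y_k-cY_k^2\,1_{\{k\text{ ReLU}\}}+f_k',\qquad f_k'=2f_k+\sqrt{Q_{k+1}}\,\big|A_{\bar k}-A_{\overline{k+1}}\big|.\tag{12}$$

Put $S=d_{n_0}+\sum_Jf_k$. For $k<K$ we have $f_k'=2f_k$. Since $Y\ge0$ and $Y_{n_0}\le d_{n_0}$, the total variation of $Y$ up to index $K$ is at most $CS$. The same then holds for $A$. Therefore $\sum_Jf_k'\le CS$.

Summing (12) bounds $\max Y_k$ and $\sum_{k\text{ ReLU}}Y_k^2$ by $CS$. A linear step $k>n_0$ follows a ReLU step and satisfies $Y_k^2\le Y_{k-1}^2+Cf_{k-1}'$. Also $Y_{n_0}^2\le CS$. Since $A_k\le t_k+Y_k+Y_{\bar k}1_{Q_k>0}$, we conclude that
$$\max_k(d_k-t_k)_++\sum_Jd_k^2\le CS.$$
By (10), $S\le d_{n_0}+C\eta S+C\Gamma/\eta$. Choose $\eta$ so that $C\eta\le1/2$. ∎

## A.4 Thin sets

Call a compact set $X\subset B$ *$\delta$-thin* if there is a unit vector $\theta_1$ such that
$$\mathsf w(X)\le\delta^{3/2},\qquad\big\|x-\|x\|\theta_1\big\|\le\delta\quad\text{for all }x\in X.$$

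**Proposition A.8.** *There is $c_1\in(0,1/4]$ with the following property. Fix a network and a $\delta$-thin set $X$, where $\rho\le\delta\le c_1$. With high probability there are unit vectors $e_k$ such that every path is bounded and satisfies*
$$\big\|u_k-\sqrt{\nu_k}\,\|x\|e_k\big\|\le C\delta\le1/4\qquad(k\le n+1).$$
*Moreover, $\sum_{k\le n}d_k^2\le C\delta$ for every profile that the path matches.*

*Proof.* Use the schedule
$$t_k=\max\Big\{\sqrt{\rho/L},\ \frac1{1/\delta+\min(k,\bar k)}\Big\},\qquad\beta_k^2=\frac{1+Q_{D-k+1}}{t_k}.$$
The sequence $1/t_k$ is $1$-Lipschitz. If $\mu_{D-k}\ne0$, then $t_{D-k}=t_k$ and $Q_k=0$. These facts give (5). Also $t_k\le\delta$ and $\Gamma\le C\delta$. By Lemma A.7 with $J=[1,n]$, every bounded matching path satisfies
$$\max_kd_k+\sum_{k\le n}d_k^2+\sum_{k\le n}E_k\le C\delta.\tag{13}$$
It remains to compare the reference trajectory of each profile with a single one.

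*The common reference.* Let $e_k$ and $v_k'$ be the directions and outputs of the reference trajectory with radii $\sqrt{\nu_k}$, started at $e_1=\theta_1$. Fix a profile and $\lambda\in[0,1]\cap\omega\mathbb Z$, and put $\Delta_k=\|r_k\theta_k-\lambda\sqrt{\nu_k}e_k\|$.

Consider the three norms $\|v_k\|$, $\|v_k'\|$ and $\|v_k-\lambda v_k'\|$. Let $\varepsilon_k$ be the sum of their absolute deviations from their conditional root mean squares given $G_1,\dots,G_{k-1}$. Each norm is $C$-Lipschitz in $G_k$, so
$$\mathbb E[e^{s\varepsilon_k}\mid G_1,\dots,G_{k-1}]\le Ce^{Cs^2/m}\qquad(s\ge0).$$
Thus, with high probability, $\sum_k\varepsilon_k\le\rho$ for all profiles and all $\lambda$.

Put $\hat r_k=(\alpha_k^2r_k^2+\mu_k^2r_{\bar k}^2)^{1/2}$, and define $\hat\Delta_k$ in the same way. Up to errors $\varepsilon_k+|\mu_k|\varepsilon_{\bar k}$, we have
$$\|v_k\|=\hat r_k,\qquad\|v_k'\|=\sqrt{\nu_{k+1}},\qquad\|v_k-\lambda v_k'\|\le\hat\Delta_k.$$
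The last relation uses Lemma A.4(a). Add these errors to the numbers $f_k$ from the proof of Lemma A.7. By (13), we still have $\sum_kf_k\le C\delta$.

*Lengths.* Choose $\lambda$ within $\omega$ of $\|x\|$. By the definition of $E_k$,
$$\big|[r_{k+1}]_{k+1}-[\hat r_k]_k\big|\le f_k.$$
For $k<K$ we have $\hat r_k=r_k$. Summing and using $t_k\le\delta$ gives $|r_k-\lambda|\le C\delta$ for $k\le K$. One more step gives $|r_{K+1}-\lambda\sqrt{\nu_{K+1}}|\le C\delta$.

The maps $s\mapsto\sqrt{s^2+b}$ with $b\ge0$ are $1$-Lipschitz. So for $k>K$, the number $[r_k]_k$ is within $\sum_jf_j$ of
$$\Big([r_{K+1}]_{K+1}^2+\sum_{K<j<k}\mu_j^2r_{\bar j}^2\Big)^{1/2}.$$
Since $\sum_j\mu_j^2\le1$, it follows that
$$|r_k-\lambda\sqrt{\nu_k}|\le C\delta\qquad(k\le n+1).\tag{14}$$

*Directions.* If $r_{k+1}<t_k$, then (14) gives $\Delta_{k+1}\le C\delta$. Otherwise,
$$\big|r_{k+1}-\|v_k\|\big|\le3\big|[r_{k+1}]_k-[v_k]_k\big|\le Cf_k,$$
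and the triangle inequality gives $\Delta_{k+1}\le\hat\Delta_k+Cf_k$. In all cases,
$$\Delta_{k+1}\le\max\{C\delta,\ \hat\Delta_k+Cf_k\}.$$
Since $\Delta_1\le C\omega$, this first gives $\Delta_k\le C'\delta$ for $k\le K$. For the remaining $k$, induction gives
$$\Delta_k\le C'\delta\sqrt{1+Q_k}+C\sum_{j<k}f_j.$$
Together with (13), this proves the asserted estimate for bounded paths.

Choose $c_1$ so that $C\delta\le1/4$. A bounded path then has $\|u_{n+1}\|\le5/4$. On the event $\max_k\|G_k\|\le3$, every one-step extension of it is bounded. By induction on $n$, all paths are bounded. ∎

**Proposition A.9.** *There is an absolute constant $M\ge2$ with the following property. Let $X$ be $\delta$-thin, with $M\rho\le\delta\le c_1$. Take a chain of depth $D=2\lceil M^{3/2}/\delta\rceil\le L$, and let $X^+$ be the set of endpoints $u_{D+1}$ of its paths. With high probability, $X^+/(1+C\delta)$ is $\delta/2$-thin.*

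*Proof.* Constants in this proof do not depend on $M$. Put $t=\delta/M$ and $T=D/2=\lceil\sqrt M/t\rceil$.

By Proposition A.8, all paths are bounded, $X^+\subset(1+C\delta)B$, and $\sum_kd_k^2\le C\delta$. So each matched profile has an index $n_0\in(T,D]$ with
$$d_{n_0}^2\le C\delta/T\le C\sqrt M\,t^2.$$

Now use a second schedule:
$$t_k=t,\qquad\beta_k^2=t^{-1}\min\{1,\ M^{-3}(1+t)^{k-1}\}.$$
It satisfies (5), and $\beta_k^2\le1/\rho\le\omega^{-2/5}$. Since $\beta_1\mathsf w(X)\le t$, its cost is at most $C\sqrt M\,t$. For large $M$ we have $(1+t)^T\ge M^3$, so $[n_0,D]$ is admissible. Lemma A.7(b) gives
$$\big\|u-\|u\|\theta_{D+1}\big\|\le C\sqrt M\,t=C\delta/\sqrt M\qquad(u\in X^+).\tag{15}$$
The direction $\theta_{D+1}$ is the same for all profiles.

Let $P=P_{D+1}$ and $\beta=t^{-1/2}$. Lemma A.7(a), (4) and Jensen's inequality give
$$\beta\,\mathsf w(PX^+)-\tfrac12\beta^2\sup_{u\in X^+}\|Pu\|^2\le C\sqrt M\,t.$$
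By (15), $\mathsf w(PX^+)\le CMt^{3/2}$. The component along $\theta_{D+1}$ adds at most $2/\sqrt m$, which is at most $2t^{3/2}$ by (1). Hence $\mathsf w(X^+)\le C\delta^{3/2}/\sqrt M$. Take $M$ large. ∎

## A.5 The proofs of Theorems 3.1 and 3.2

**Uniformity in weights and coefficients.** Take an $\omega/100$-net of the possible unit vectors $(\alpha_K,\mu)$, and apply Proposition A.8 at each of its at most $(C/\omega)^L$ points.

Consider a forward pass from $x\in X$ with matrices $\tilde G_k$ satisfying $\|\tilde G_k-G_k\|\le\omega/4$, and with arbitrary coefficients. Let $\tilde u_k$ be its features and $z_k=\tilde G_k\tilde u_k$. Let $u_k$ be computed from the same $z$ using the nearest net point.

We claim that $(x,z)$ is a path. Suppose this holds up to length $k-1$. Then $\|u_j\|\le5/4$ for $j\le k$, and $\|z_j\|\le5$ for $j<k$. Hence $\|\tilde u_k-u_k\|\le\omega/10$, and
$$\|z_k-G_ku_k\|\le\frac\omega4\cdot\frac32+\frac{3\omega}{10}\le\omega.$$
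So Propositions A.8 and A.9 cover all weights in $\mathcal B$ and all $\kappa$.

**Proof of Theorem 3.2.** Fix $i$. The set $X=\frac12(x_*+\rho^{3/2}B)$ is $\rho$-thin. Proposition A.8 and homogeneity give a unit vector $e$, depending on $\kappa$ and $i$, such that $\|\bar h_i(x)-e\|\le C\rho$ for all $\|x-x_*\|\le\rho^{3/2}$ and all weights in $\mathcal B$. This includes $x_*$ with the initial weights. Take a union bound over $i$, and replace $\rho$ by a small constant multiple of itself. ∎

**Proof of Theorem 3.1.** Fix $i$. The ball $X_0=c_1^{3/2}B$ is $c_1$-thin, and by homogeneity it suffices to treat inputs on its boundary. Put $\delta_j=2^{-j}c_1$ and $D_j=2\lceil M^{3/2}/\delta_j\rceil$.

Apply Proposition A.9 to consecutive pieces of the encoder, of depths $D_0,D_1,\dots$. This produces $\delta_j$-thin sets through $X_{j+1}=X_j^+/(1+C\delta_j)$. Each $X_j$ depends only on earlier matrices, so the proposition applies conditionally.

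Stop at the first $j$ for which $\delta_j<M\rho$ or $D_0+\dots+D_j>il$. Since $D_0+\dots+D_j\le C/\delta_j$, at this point
$$\rho\le\delta_j\le C\Big(\rho+\frac1{1+il}\Big).$$
We have used $s\le il$ layers. The total rescaling is at most $\prod_{j\ge0}(1+C\delta_j)\le C$.

Remove the first $s$ and last $s$ layers of the network representing $\bar h_i$, and apply Proposition A.8 to what remains, with input set $X_j$. Undoing the rescaling, we find that $r=\|u_{s+1}\|$ satisfies
$$r\le C,\qquad|\lambda_i(x)-r|\le C\delta_j,\qquad\|\bar h_i(x)-re\|\le C\delta_j.$$
The unit vector $e$ depends neither on $x$ nor on the choice of weights in $\mathcal B$. This is (2), and (3) follows. A union bound over $i$ and the pieces completes the proof. ∎

## A.6 The proof of Theorem 3.3

Put $T=jl\ge2$, $s=T^{-1/2}$ and $\bar s=\sqrt{1-s^2}$. The first $T$ layers form a chain, with activations $\sigma_k\in\{\sigma,\mathrm{id}\}$.

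**Construction.** Take independent standard vectors $g_k^0,\xi_k$ and matrices $G_k''$. Set $\theta_1=x_*$, let $\theta_{k+1}$ be the direction of $\sigma_k(g_k^0)$, and let $P_k$ project onto $\theta_k^\perp$. Let $\hat b_k$ be the direction of
$$b_k=\bar s\,\sigma_k'(g_k^0)\odot\xi_{k+1}+s\,\sigma_k(g_k^0).$$
Define
$$G_k'=\hat b_k\xi_k^\top+(I-\hat b_k\hat b_k^\top)G_k'',\qquad G_k=g_k^0\theta_k^\top+G_k'P_k.$$
Given all $g^0$ and all variables with larger index, $G_k'$ is standard. So the $G_k'$ are independent, standard and independent of $g^0$. Hence $G_1,\dots,G_T$ have the required law.

Choose
$$x=x_*+\epsilon P_1\xi_1,\qquad\epsilon=\eta T^{-3/2},$$
with $\eta$ a small absolute constant. Then $\|x\|\ge1$ and $\|x-x_*\|\to\epsilon$. All limits are in probability as $m\to\infty$.

**Limiting recursion.** We show by induction that
$$\langle u_k,\theta_k\rangle\to p_k,\qquad\|P_ku_k\|\to q_k,\qquad\langle\xi_k,P_ku_k\rangle\to\tau_k,$$
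starting from $(p_1,q_1,\tau_1)=(1,\epsilon,\epsilon)$.

The matrix $G_k''$ is independent of $(u_k,g^0,\xi)$, and $\|b_k\|\to1$. So, up to a vector whose norm tends to zero,
$$z_k=p_kg_k^0+q_kg_k+\tau_kb_k,$$
with $g_k$ standard and independent of $(g^0,\xi)$. Let $X,Y,\Xi$ be independent $\mathcal N(0,1)$ variables, and put
$$Z_0=p_kX+q_kY,\qquad Z=Z_0+\tau_k\big(\bar s\,\sigma_k'(X)\Xi+s\,\sigma_k(X)\big).$$
With $R_k=p_k^2+q_k^2$, the law of large numbers gives the next limits:
$$p_{k+1}=\mathbb E\,\sigma_k(Z)\sigma_k(X),\qquad R_{k+1}=\mathbb E\,\sigma_k(Z)^2,\qquad\tau_{k+1}=\mathbb E\,\sigma_k(Z)\Xi.$$

**Estimates.** Let $d_k^2=(p_k-1)^2+q_k^2$. As long as $p_k,\tau_k\ge0$, we have
$$\bar s\big(1-C(d_k+\tau_k)\big)\tau_k\le\tau_{k+1}\le\tau_k,\tag{16}$$
$$d_{k+1}^2\le d_k^2+2\sqrt2\,s\tau_kd_k+2\tau_k^2\le(1+1/T)d_k^2+4\tau_k^2,\tag{17}$$
$$R_{k+1}\ge R_k+2s\tau_kp_k.\tag{18}$$
At a linear step these follow by expanding. At a ReLU step we argue as follows.

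- Integration by parts in $\Xi$ gives $\tau_{k+1}=2\bar s\tau_k\,\mathbb P(Z>0,X>0)$. Since $|Z-X|\le C(d_k+\tau_k)(|X|+|Y|+|\Xi|)$, the signs of $Z$ and $X$ differ with probability at most $C(d_k+\tau_k)$. This gives (16).
- We have $d_{k+1}^2=\mathbb E(\sigma Z-\sigma X)^2$. Apply Lemma A.4(b) with $\bar z=Z_0$ and $v=\sigma X$. The term linear in $\Xi$ has mean zero, and Lemma A.4(a) with Cauchy–Schwarz gives (17).
- Convexity gives $2Z_+^2\ge2(Z_0)_+^2+4(Z_0)_+(Z-Z_0)$. Also $\mathbb E(Z_0)_+X_+\ge\mathbb EZ_0X_+=p_k/2$. This gives (18).

For small $\eta$, induction using (16) and (17) shows that, for $k\le T+1$,
$$d_k\le4\eta/T,\qquad p_k\ge1/2,\qquad\epsilon\ge\tau_k\ge\epsilon(1-1/T)^{k-1}\ge\epsilon/4.$$
By (18), $R_{k+1}-R_k\ge\eta/(4T^2)$ for $k\le T$. Also $1\le R_k\le4$. For $i\le j/2$ we obtain
$$R_{T+1}-R_{il+1}\ge\frac{\eta}{8T}.$$

**The remaining layers.** All later matrices are independent of $x$ and of the first $T$ layers. By the law of large numbers, they preserve squared norms in the limit, and squared norms add at each skip connection.

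Thus $\lambda_i(x)^2\to R_{il+1}$, while $\|\bar h_i(x)\|^2$ converges to a convex combination of the numbers $R_{\min(j'l,T)+1}$ with $j'>i$. Each of these is at least $R_{il+1}$, and the total weight on $R_{T+1}$ is $\pi_{i,j}$. Therefore
$$\lim\big(\|\bar h_i(x)\|^2-\lambda_i(x)^2\big)\ge\frac{\eta\,\pi_{i,j}}{8T}.$$
Both limiting norms are at most $2$, so the limit of $\|\bar h_i(x)\|-\lambda_i(x)$ is at least $\eta\pi_{i,j}/(32T)$. The theorem follows with $c=\eta/64$. ∎
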